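\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\safe}{\mathrm{safe}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\lean}{\mathrm{lean}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\case}[1]{\medskip\noindent\textbf{#1}}

\title{\bf Variable Elimination and Subclause Naming Match\\ Extended Resolution on Minimally Unsatisfiable Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe resolution, a reduction rule of Jain, Neoh and Stephan for SAT with three occurrences per variable, eliminates a few variables and introduces new ones as names for subclauses. We determine its power as a method of refutation when the number of variables may grow and the subclauses may be chosen freely, in one clause or in two. For every unsatisfiable CNF formula without unit or subsumed clauses, the number of steps needed to reach the empty clause is polynomially related to the size of the shortest extended resolution proof that some nonempty subformula has no nonempty autarky. No branching, clause learning, weakening or extension rule is used. Each step eliminates at most two variables, names at most one subclause of length at most two, and preserves the bound of three occurrences. It follows that the rule is as strong as extended resolution on minimally unsatisfiable formulas, and on arbitrary formulas once a redundant chain of parity definitions is appended. It also follows that branching shortens its refutations by at most a polynomial.
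\end{abstract}

\section{Introduction}
SAT is easy when every variable occurs at most twice, while 3-occur-SAT, which allows three occurrences, is NP-complete \cite{tovey}. Branch-and-reduce algorithms lowered the running time for 3-occur-SAT from $O^*(1.1299^n)$ \cite{kl} to $O^*(1.1279^n)$ \cite{wahl}, then $O^*(1.1238^n)$ \cite{px}, and then $O^*(1.1199^n)$ in the work of Jain, Neoh and Stephan \cite{jns}. These bounds have since been overtaken by subexponential algorithms \cite{openai,claude,gaspers}. The new algorithms are algebraic, and they leave open how much the reduction rules themselves can do.

The main new rule of \cite{jns} is \emph{safe resolution}. It eliminates up to ten variables by Davis--Putnam resolution \cite{dp} and simplifies the result. It then restores the bound of three occurrences by introducing new variables as names for repeated subclauses. Together with a rule for autarkies, it lets that algorithm dispense with some of the branching of its predecessors. We ask whether it can replace branching altogether, and which formulas it can refute in few steps.

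The question also concerns SAT solvers, since the two halves of the rule are forms of variable elimination \cite{eb} and variable addition \cite{mhb}. Przybocki, Subercaseaux and Heule \cite{psh} characterised the 2-CNF encodings that variable addition can produce. Chatalic and Simon \cite{cs} observed that variable elimination on compressed clause sets solves formulas that are hard for resolution. The natural upper limit is extended resolution \cite{tseitin}, in which arbitrary definitions may be added. It is equivalent to Extended Frege \cite{cr}, and no superpolynomial lower bound is known for it. Restricted extension rules have been tried in solvers \cite{aks}. Adding blocked clauses gives the full power of extended resolution \cite{kger}, and on padded formulas it does so without new variables \cite{bt,yh}. Kraj\'{\i}\v{c}ek \cite{kraj} relates Extended Frege to the rewriting of circuits. Safe resolution differs from these systems in that it cannot add a clause or a definition of its choice.

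\textbf{Our Contributions.} We treat safe resolution as a proof rule, and relax the rule of \cite{jns} in three ways. The number of variables need not decrease. The subclauses to be named are chosen freely instead of greedily. A subclause may also be named in a single clause, which is the usual way of splitting a clause. In return we use only \emph{small} steps, which eliminate at most two variables and introduce at most one.

Call a formula \emph{lean} if it has no nonempty autarky. Our main result (Theorem~\ref{main}) is that, for every unsatisfiable formula $F$ without unit or subsumed clauses, the following quantities are polynomially related, with polynomials that may also involve the length of $F$:
\begin{enumerate}
\item the number of small safe resolutions needed to refute $F$;
\item the size of the shortest refutation of $F$ by resolution and variable addition, without weakening;
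\item the size of the shortest extended resolution proof that some nonempty subformula of $F$ is lean.
\end{enumerate}
Kullmann \cite{kaut} proved that a clause can be used in some resolution refutation exactly when no autarky satisfies it. Our theorem can be read as a version of this duality that keeps track of proof size.

On minimally unsatisfiable formulas, the three quantities are polynomially related to extended resolution size. The same holds for any formula after a chain of parity definitions is appended. Thus a superpolynomial lower bound for these local steps is equivalent to one for Extended Frege. Branching can always be removed at polynomial cost. Combined with a theorem of Uezato and Sonoda \cite{us}, our result shows that every unsatisfiable 3-occur formula is refuted by $2^{O(n/\log\log n)}$ small steps. If only single literals may be named, $2^{\Omega(n)}$ steps can be necessary. These results concern the length of refutations, and we claim no faster algorithm for SAT.

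If tautologies and weakening were available, naming would give the extension rule at once: name $a\lor b$ in $(a\lor b\lor\neg a)$ and $(a\lor b\lor\neg b)$. We have neither. Moreover, each step consumes the clauses it acts on, so even copying a clause is a problem. The obstacle is real, since a simulation on \emph{all} formulas would imply the feasible disjunction property for extended resolution (Proposition~\ref{fdp}). We use the cycles of a lean formula to recover copying and weakening for a special class of clauses, and we use the pigeonhole principle to recover the tautologies.

\begin{table}[h]\centering
\begin{tabular}{l l l}
\hline
Rules & Strength & Reference\\
\hline
Elimination, names for single literals & at most resolution & Proposition~\ref{single}\\
Elimination, names for one or two literals & extended resolution proofs of leanness & Theorem~\ref{main}\\
The same with branching & the same & Corollary~\ref{branch}\\
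Resolution and variable addition & the same & Theorem~\ref{main}\\
\hline
\end{tabular}
\caption{Strength of the rules up to polynomials, all without weakening}
\end{table}

\section{Preliminaries}
Unless stated otherwise, a clause is a set of literals with no complementary pair, and a formula is a set of clauses. The \emph{length} $\|F\|$ is the number of literal occurrences in $F$. A $(p,q)$ variable has $p$ positive and $q$ negative occurrences. A formula is \emph{3-occur} if $p+q\le 3$ for every variable. We identify formulas that differ by renaming or complementing variables.

To \emph{resolve} $x$ is to replace all clauses $x\lor A_i$ and $\neg x\lor B_j$ by the non-tautological clauses $A_i\lor B_j$. The formula $F[\ell]$ results from making the literal $\ell$ true. To \emph{standardise} $F$ is to apply two rules as long as possible: delete a clause that contains another clause, and pass to $F[\ell]$ if $(\ell)$ is a clause. A formula is \emph{standard} if every clause has at least two literals and no clause contains another. Standardising yields a standard formula or the empty clause, and it preserves minimal unsatisfiability.

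\begin{definition}[Naming]
Let $C\lor A_1,\dots,C\lor A_r$ be clauses of a formula, where $r\ge1$ and each clause is split into two nonempty parts. To \emph{name} $C$ in these clauses is to replace them by
\[ \neg z\lor C,\qquad z\lor A_1,\ \dots,\ z\lor A_r \]
for a new variable $z$.
\end{definition}

Resolving $z$ undoes a naming, so naming does not affect satisfiability. It keeps a standard formula standard, and it adds no occurrences of old variables.

\begin{definition}[Small safe resolution]
A \emph{small safe resolution} does the following in order.
\begin{enumerate}
\item It resolves at most two variables. Each has at most two occurrences of either sign when it is resolved.
\item It standardises the formula.
\item It performs at most one naming, with $r\le2$ and $|C|\le2$.
\end{enumerate}
If the formula was 3-occur before the step, it must be 3-occur after the step.
\end{definition}

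A partial assignment \emph{touches} a clause if it assigns one of its variables. A clause or subclause is \emph{bad} if it has a false literal and no true literal. An \emph{autarky} \cite{ms} of $F$ is a partial assignment to its variables under which no clause is bad. The formula is \emph{lean} if the empty assignment is its only autarky. In a lean formula, every variable occurs with both signs.

\subsection{Method of Analysis}
Extended resolution (ER) has three rules: resolution, weakening (adding a literal to a clause), and extension. The extension rule defines a new variable $z$ from literals $a,b$ of earlier variables by adding $\neg z\lor a\lor b$, $z\lor\neg a$ and $z\lor\neg b$. The size of a refutation is its total length, and $\er(F)$ is the least size of an ER refutation of $F$. As ER is polynomially equivalent to Extended Frege \cite{cr}, we may use definitions, substitutions and case distinctions in it.

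The formula $\Aut(F)$ says that $F$ has a nonempty autarky. It has a variable $p_\ell$, meaning ``$\ell$ is assigned true'', for both literals $\ell$ of each variable of $F$. Its clauses are
\[ \bigvee_\ell p_\ell,\qquad \neg p_x\lor\neg p_{\neg x},\qquad \neg p_{\neg\ell}\lor\bigvee_{a\in A}p_a , \]
for every variable $x$ and every way of writing a clause of $F$ as $\ell\lor A$, where $A$ consists of the remaining occurrences.

We compare three measures of an unsatisfiable standard formula $F$.
\begin{itemize}
\item $\safe(F)$ is the least number of small safe resolutions that produce the empty clause from $F$.
\item $\add(F)$ is the least size of a refutation with the following two rules, both of which keep their premises. The first adds a non-tautological resolvent. The second is \emph{variable addition}: if all clauses $A_i\lor B_j$ with $i\le p$ and $j\le q$ are present, it adds all $z\lor A_i$ and $\neg z\lor B_j$ for a new variable $z$. As in the idealised rule of \cite{psh}, any $p,q\ge1$ are allowed.
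\item $\lean(F)$ is the minimum of $\er(\Aut(F'))$ over the nonempty lean subformulas $F'\subseteq F$. It is finite, since a minimally unsatisfiable subformula is lean.
\end{itemize}
A proof or derivation is \emph{short} if it can be constructed in polynomial time from the objects given.

\begin{lemma}\label{local}
Let $A_1,\dots,A_p$ and $B_1,\dots,B_q$, with $p,q\ge1$, not contain the variable $x$. Fix a partial assignment.
\begin{enumerate}
\item[(a)] If no $x\lor A_i$ and no $\neg x\lor B_j$ is bad, then no $A_i\lor B_j$ is bad. If in addition some $A_i\lor B_j$ is untouched, then $x$ is unassigned.
\item[(b)] Suppose no $A_i\lor B_j$ is bad. Set $x=1$ if some $A_i$ is bad, set $x=0$ if some $B_j$ is bad, and otherwise leave $x$ unassigned. This is well defined, and then no $x\lor A_i$ and no $\neg x\lor B_j$ is bad.
\end{enumerate}
Both statements have short ER proofs in the variables $p_\ell$.
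\end{lemma}
\begin{proof}
(a) If $x=1$, every $B_j$ has a true literal. If $x=0$, every $A_i$ has one. If $x$ is unassigned, neither $A_i$ nor $B_j$ is bad, so their disjunction is not bad.

(b) If some $A_i$ is bad, then every $B_j$ has a true literal. So no $B_j$ is bad, and with $x=1$ all the clauses are satisfied. The case of a bad $B_j$ is symmetric. In the remaining case, the unassigned variable $x$ makes no clause bad.

Being bad and being touched are constant-depth formulas in the $p_\ell$, and the arguments above are polynomially many case distinctions on these formulas.
\end{proof}

\section{Construction}
Most of the paper bounds $\safe(F)$ in terms of $\lean(F)$. We first work with \emph{multiformulas}. A multiformula is a multiset of clauses, where a clause is now a multiset of at least two literals and may contain complementary pairs. Autarkies and $\Aut$ are defined as before, and Lemma~\ref{local} still holds. There are four \emph{moves}.
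\begin{itemize}
\item[(R)] Resolve a variable that occurs with both signs and at most once in each clause. All resolvents are kept, with all repetitions.
\item[(N)] Name a subclause in any number of clauses.
\item[(M)] Merge: replace $\ell\lor\ell\lor A$ by $\ell\lor A$, where $A$ is nonempty.
\item[(D)] Discard a clause.
\end{itemize}
A \emph{derivation} is a sequence of moves, and its size is the total length of its multiformulas. It is \emph{exact} if it does not use (D). Our goal is a \emph{contradictory pair}, that is, two clauses $u\lor u$ and $\neg u\lor\neg u$.

The procedure below receives a standard formula $F$, a nonempty $F'\subseteq F$ and an ER refutation $\pi$ of $\Aut(F')$.

\medskip\noindent\textbf{Procedure Refute($F,F',\pi$)}
\begin{enumerate}
\item Discard $F\setminus F'$. Derive a connected lean multiformula $K$ together with a second copy of one of its clauses.
\item If all clauses of $K$ have length two, derive a contradictory pair and go to step 5. Otherwise turn the copy into many clauses that contain every literal of $K$, leaving $K$ intact.
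\item Name the disjunction of all literals. Use the new variable to make copying and weakening available.
\item Use a refutation of $\Aut(K)$, obtained from $\pi$, to derive a contradictory pair.
\item Remove the discards from the derivation, and convert it into small safe resolutions.
\end{enumerate}
\textbf{End Procedure}

\subsection{Paper Overview}
Section~\ref{sec:moves} proves three general facts about moves. Section~\ref{sec:spare} covers steps 1 and 2, and Sections~\ref{sec:weak}, \ref{sec:replay} and \ref{sec:layout} cover steps 3, 4 and 5. Section~\ref{sec:final} proves the converse, the main theorem and its consequences.

\section{Working with Moves}\label{sec:moves}

\begin{lemma}\label{keep}
Suppose $H'$ is obtained from $H$ by an exact derivation. Given this derivation and an ER refutation of $\Aut(H)$, there is a short ER refutation of $\Aut(H')$. In particular, $H'$ is lean if $H$ is.
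\end{lemma}
\begin{proof}
For each move, we turn a nonempty autarky of the later multiformula into one of the earlier multiformula. For (M) we keep the assignment. For (R) we extend it by Lemma~\ref{local}(b). For (N) we forget the name $z$. By Lemma~\ref{local}(a) the result is an autarky. If it were empty, then $C\lor A_1$ would be untouched, so $z$ would have been unassigned as well.

Starting from $\Aut(H')$, we define these assignments by extension variables, one move at a time. This derives the clauses of $\Aut(H)$ for the last assignment, and we append the given refutation.
\end{proof}

Discarding may destroy leanness, and safe resolution cannot discard at will. The next lemma removes both difficulties.

\begin{lemma}\label{exact}
Given a derivation of $H'$ from $H$, there is a short exact derivation from $H$ of a multiformula that contains $H'$.
\end{lemma}
\begin{proof}
Let $t$ be the size of the derivation. We follow it, but keep the discarded clauses as \emph{debris}. The moves (N) and (M) are unaffected.

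Before resolving $x$, name each occurrence of $x$ or $\neg x$ in the debris separately. The debris then contains the literal $x$ only in clauses $\neg a\lor x$ with $a$ new. If there are any, name $x$ in all of them at once. Do the same for $\neg x$. The debris now has at most two clauses with this variable, of the forms $\neg z\lor x$ and $\neg z'\lor\neg x$, so (R) is allowed. The resolvents that have a parent in the debris become debris. Their total length is at most $t+2$.

Call an occurrence in the debris \emph{active} if its variable belongs to the original derivation. Each original move creates at most $t$ active occurrences. The preparation for resolving $x$ takes $O(1)$ moves and adds $O(1)$ length per active occurrence of that variable, and these occurrences then disappear. Hence the number of moves and the length of the debris are both $O(t^2)$.
\end{proof}

\begin{lemma}[Pushing]\label{push}
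Let $\ell\lor A$ and $\neg\ell\lor B_1,\dots,\neg\ell\lor B_q$ be distinct members of $H$, with $q\ge1$. Suppose the literal $\ell$ has an occurrence in $H$ other than the displayed one. Then a short derivation replaces $\ell\lor A$ by $A\lor B_1,\dots,A\lor B_q$ and leaves all other clauses unchanged.
\end{lemma}
\begin{proof}
Name every occurrence of $\ell$ and $\neg\ell$ separately. Let $a_0,\dots,a_p$ be the names for $\ell$, where $a_0$ is the displayed occurrence and $p\ge1$. Let $b_1,\dots,b_r$ be the names for $\neg\ell$, where the first $q$ are the displayed occurrences. Write $A'$ and $B_j'$ for the subclauses after these namings.

Name $\ell$ by $z$ in the clauses $\neg a_i\lor\ell$ with $i\ge1$, and resolve the variable of $\ell$. The auxiliary clauses are now
\[ \neg a_i\lor z\quad(1\le i\le p),\qquad \neg b_j\lor\neg z,\quad \neg a_0\lor\neg b_j\quad(1\le j\le r). \]
Discard $\neg a_0\lor\neg b_j$ for $j>q$. Resolving $a_0,b_1,\dots,b_q$ in this order produces $\neg z\lor B_j'$ and $A'\lor B_j'$ for $j\le q$.

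Each remaining $a_i$ and $b_j$ has one negative occurrence and occurs at most once in any clause. Resolving these variables substitutes $z$ for $a_i$ and $\neg z$ for $b_j$. Finally, rename $z$ to $\ell$.
\end{proof}

We say that the occurrence of $\ell$ is \emph{pushed against} the clauses $\neg\ell\lor B_j$. Those clauses are not consumed.

We can also always \emph{join} two clauses $\ell\lor A$ and $\neg\ell\lor B$, which means replacing both by $A\lor B$. If $\ell$ or $\neg\ell$ has a further occurrence, push at that literal and discard the other clause. Otherwise apply (R).

\section{Step 1 - 2: Obtaining spare clauses}\label{sec:spare}
A multiformula is \emph{connected} if it cannot be split into two nonempty parts on disjoint sets of variables.

\begin{lemma}\label{loop}
From a nonempty lean standard formula, there is a short derivation of a multiformula with a clause $b\lor\neg b\lor A$, where $A$ may be empty.
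\end{lemma}
\begin{proof}
A \emph{ring} consists of distinct clauses $E_1,\dots,E_r$ and literals $m_1,\dots,m_r$ of distinct variables such that $\neg m_{i-1},m_i\in E_i$, where $m_0=m_r$. Joining the clauses of a ring along $m_1,\dots,m_{r-1}$ gives a clause that contains $m_r$ and $\neg m_r$. So we are done whenever we find a ring.

Greedily choose literals $\ell_0,\dots,\ell_t$ of distinct variables and distinct clauses $C_1,\dots,C_t$ with $\neg\ell_{i-1},\ell_i\in C_i$, such that $t\ge1$ and the path cannot be extended at either end. By leanness there are clauses $P\ni\ell_0$ and $Q\ni\neg\ell_t$.

If $Q=C_i$, then $i<t$ and $C_i,\dots,C_t$ is a ring. Otherwise, since the path cannot be extended, $Q$ contains $\ell_i$ or $\neg\ell_i$ for some $i<t$. In the first case $Q,C_{i+1},\dots,C_t$ is a ring. We may therefore assume that $Q$ is not on the path and contains $\neg\ell_i$. By symmetry, we may assume that $P$ is not on the path and contains $\ell_j$ for some $j>0$. If $P=Q$, then $Q,C_1,\dots,C_t$ is a ring.

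In the remaining case, start with the occurrence of $\neg\ell_i$ in $Q$ and push successively against
\[ C_i,\dots,C_1,\ P,\ C_{j+1},\dots,C_t . \]
These pushes bring in the literals $\neg\ell_{i-1},\dots,\neg\ell_0,\ell_j,\dots,\ell_t$, and each new literal is the one pushed next. Lemma~\ref{push} applies, because $\neg\ell_i$ also occurs in $C_{i+1}$ and each later literal also occurs in the clause that supplied it. The final clause contains $\ell_t$ and the original occurrence of $\neg\ell_t$.
\end{proof}

\begin{lemma}\label{copy}
Given $F'$ and $\pi$, there is a short derivation from $F'$ of a multiformula that consists of $K$ and one extra copy of a clause of $K$, where:
\begin{enumerate}
\item[(i)] $K$ is connected;
\item[(ii)] some literal $\neg b$ occurs in two distinct members of $K$;
\item[(iii)] $\Aut(K)$ has a short ER refutation.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemmas~\ref{loop} and \ref{exact}, a short exact derivation leads to a multiformula $K_1$ with a clause $T=b\lor\neg b\lor A$. By Lemma~\ref{keep}, $K_1$ is lean. Since neither $b=0$ nor $b=1$ is an autarky, $K_1$ has a clause $b\lor R$ without $\neg b$ and a clause $\neg b\lor S$ without $b$.

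Push $b$ in $b\lor R$ against $T$ to get $b\lor R\lor A$. Push $b$ in this clause against both $T$ and $\neg b\lor S$ to get
\[ b\lor R\lor A\lor A \qquad\text{and}\qquad D=R\lor A\lor S. \]
Push $b$ in the first of these against $\neg b\lor S$, and merge. This gives a second copy of $D$. All the pushes are allowed, since $b$ occurs in $T$.

By Lemma~\ref{exact}, a short exact derivation leads from $K_1$ to some $K_2$ that contains $T$, $\neg b\lor S$ and two copies of $D$. By Lemma~\ref{keep}, $\Aut(K_2)$ has a short ER refutation. Setting one copy of $D$ aside does not change $\Aut(K_2)$.

Let $K$ be the connected component that contains the other copy, and discard the other components. As $S$ is nonempty, $K$ contains $\neg b\lor S$ and $T$, which gives (ii). Setting $p_\ell=0$ for the literals of the other components gives (iii).
\end{proof}

From now on $K$ is fixed. Let $\mathcal L$ be the set of its literals, which is closed under negation. Let $\Lambda$ be the clause that contains each of them once. Define a directed graph on $\mathcal L$ with an arc $\neg a\to c$ whenever $a$ and $c$ are two different occurrences in one clause of $K$. For clauses of length two, this is the implication graph of \cite{apt}.

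\begin{lemma}\label{strong}
This graph is strongly connected.
\end{lemma}
\begin{proof}
Let $U$ be a strongly connected component with no outgoing arc. Suppose $U$ has no complementary pair, and make its literals true. If an occurrence $a$ in a clause is false, then $\neg a\in U$, so the other occurrences in that clause lie in $U$ and are true. This is a nonempty autarky, which is impossible.

Hence $U$ meets $\neg U=\{\neg u: u\in U\}$. Negating all literals reverses all arcs, so $\neg U$ is also a component, and $U=\neg U$. Therefore a clause with one literal in $U$ has all its literals in $U$. Since $K$ is connected, $U=\mathcal L$.
\end{proof}

We call the clauses outside $K$ \emph{spare}. Lemma~\ref{copy} provides one spare clause.

\begin{lemma}\label{spare}
If all clauses of $K$ have length two, there is a short derivation of a contradictory pair. Otherwise, given multisets $M_1,\dots,M_N$ of literals from $\mathcal L$, there is a short derivation of $K$ together with the spare clauses $\Lambda\lor M_1,\dots,\Lambda\lor M_N$.
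\end{lemma}
\begin{proof}
Every literal of $\mathcal L$ occurs in $K$, so pushing an occurrence in a spare clause against clauses of $K$ is always allowed.

Think of a chosen occurrence in a spare clause as a \emph{token}. One push moves a token along an arc. It keeps all other occurrences and may add some more. By Lemma~\ref{strong}, at most $|\mathcal L|$ pushes move a token to any literal.

Moving a token to $b$ and pushing it against the two clauses of Lemma~\ref{copy}(ii) turns one spare clause into two. So we can obtain any number of spare clauses.

If all clauses of $K$ have length two, then so do the spare clauses. Move both occurrences of one spare clause to $b$, and both occurrences of another to $\neg b$.

Otherwise $K$ has a clause with three occurrences $a,c,c'$. Moving a token to $\neg a$ and pushing it against this clause gives two tokens, $c$ and $c'$. In the $i$th spare clause, create $|\mathcal L|+|M_i|$ tokens and move them to the literals of $\Lambda\lor M_i$. Then merge every other occurrence into the equal literal of $\Lambda$. There are polynomially many pushes, and each lengthens a clause by at most $\|K\|$.
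\end{proof}

\section{Step 3: Recovering copying and weakening}\label{sec:weak}
We may now assume that $K$ has a clause of length at least three. We show that moves can simulate the following more convenient kind of proof.

\begin{definition}[$K$-proof]
The \emph{lines} of a $K$-proof are sets of literals, which may contain complementary pairs. The first line is $\Lambda$. Further lines are added by four rules, none of which consumes its premises:
\begin{enumerate}
\item weaken a line by a literal of a variable that has already appeared;
\item from lines $\ell\lor A$ and $\neg\ell\lor B$, infer $A\lor B$;
\item from a line $\ell\lor A$ and a clause $\neg\ell\lor B$ of $K$, infer $A\lor B$;
\item from lines $C\lor A_1,\dots,C\lor A_r$ with $r\ge1$, infer $\neg z\lor C$ and all $z\lor A_i$, for a new variable $z$. The parts may overlap or be empty.
\end{enumerate}
\end{definition}

The clauses of $K$ are not themselves lines, and there are no axioms $y\lor\neg y$.

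\begin{lemma}\label{simulate}
Given a $K$-proof of the empty line, there is a short derivation of a contradictory pair from $K$ and one spare clause.
\end{lemma}
\begin{proof}
Fix a variable $x$ of $K$. By Lemma~\ref{spare}, derive $\Lambda\lor\ell$ for every $\ell\in\mathcal L$, and three copies of $\Lambda\lor x\lor x$. Name $\Lambda$ in the clauses $\Lambda\lor\ell$, and write the name as $\neg\omega$. This gives $\omega\lor\Lambda$ and all the clauses $\neg\omega\lor\ell$.

In each of the three copies, push the two extra occurrences of $x$ against $\omega\lor\Lambda$ and merge, which gives $\Lambda\lor\omega\lor\omega$. In two of the results, push each literal $\ell$ of $\Lambda$ against $\neg\omega\lor\neg\ell$ and merge. We now have $K$, the clause $\Lambda\lor\omega\lor\omega$, and the following \emph{service clauses}:
\[ \text{two copies of } \neg\omega\lor\omega\lor\omega,\qquad \neg\omega\lor\ell\ \text{ for every literal } \ell\ne\omega,\neg\omega. \]
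We keep $K$ and the service clauses until the end, and we add service clauses for each new variable. They supply the extra occurrences that Lemma~\ref{push} requires.

A line $A$ is represented by the clause $\widehat A=A\lor\omega\lor\omega$, so the first line is already represented. Pushing one $\omega$ of $\widehat A$ against both copies of $\neg\omega\lor\omega\lor\omega$ and merging gives two copies of $\widehat A$. We can therefore apply every rule to copies of its premises.

\case{Rule 1:} Push one $\omega$ against $\neg\omega\lor\omega\lor\omega$. Then push the surplus $\omega$ against $\neg\omega\lor\ell$. This adds an occurrence of $\ell$. Together with merging, it lets us adjust the multiplicity of any literal that is present.

\case{Rules 2 and 3:} Push $\ell$ against the other premise, and merge.

\case{Rule 4:} Write the premises as $(C\lor\omega)\lor(A_i\lor\omega)$ and name $C\lor\omega$. This gives $\neg z\lor C\lor\omega$ and the clauses $z\lor A_i\lor\omega$. One push against $\neg\omega\lor\omega\lor\omega$ restores the second $\omega$ in each.

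To obtain the service clause for $z$, take a copy of $z\lor A_1\lor\omega\lor\omega$. Push both occurrences of $\omega$ against $\neg\omega\lor x$. Then push each occurrence $a$ other than $z$ against $\neg\omega\lor\neg a$. Merging leaves $\neg\omega\lor z$. In the same way, $\neg z\lor C\lor\omega\lor\omega$ yields $\neg\omega\lor\neg z$.

\medskip
The empty line is represented by $\omega\lor\omega$. Joining $\neg\omega\lor x$ and $\neg\omega\lor\neg x$ gives $\neg\omega\lor\neg\omega$.
\end{proof}

\section{Step 4: Replaying the extended resolution proof}\label{sec:replay}
A line of a $K$-proof can be read as a clause that is satisfied by a hypothetical nonempty autarky, suitably extended to the names. Since that assignment is partial, the tautologies $y\lor\neg y$ are missing, and we need them for the extension rule.

We get around this with an increasing chain of descriptions of the autarky. Wherever two consecutive descriptions agree, the tautologies are available and the ER refutation applies. So the chain must keep growing, which contradicts the pigeonhole principle. The idea is related to the use of slice functions in monotone proofs by Atserias, Galesi and Pudl\'ak \cite{agp}.

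We first check that Cook's proof of the pigeonhole principle \cite{cook} can be carried out without tautologies.

\begin{lemma}\label{php}
Let $m\ge1$. Suppose a $K$-proof contains the lines $\Delta_i=\bigvee_{j=1}^m d_{ij}$ for $0\le i\le m$, and the lines $\neg d_{ij}\lor\neg d_{i'j}$ for all $j$ and all $i\ne i'$. Then it has a short continuation that reaches the empty line.
\end{lemma}
\begin{proof}
For $m=1$, two resolutions suffice. For $m\ge2$, we derive lines of the same form for $m-1$ with $\poly(m)$ further symbols.

Fix $i<m$. Resolving $\Delta_i$ and $\Delta_m$ with $\neg d_{im}\lor\neg d_{mm}$ gives $\bigvee_{j<m}(d_{ij}\lor d_{mj})$. For $j=1,\dots,m-1$ in turn, write the current line as $C\lor d_{mj}$. Since $C$ contains $d_{i1},\dots,d_{i,m-1}$, the line $C\lor d_{im}$ is a weakening of $\Delta_i$. Naming $C$ by $\neg g_{ij}$ in these two lines gives
\[ \neg g_{ij}\lor d_{mj},\qquad \neg g_{ij}\lor d_{im}, \]
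and the new current line $C\lor g_{ij}$. We end with $\bigvee_{j<m}(d_{ij}\lor g_{ij})$. Name each $d_{ij}\lor g_{ij}$ by $d'_{ij}$. This gives $\bigvee_{j<m}d'_{ij}$ and the lines $\neg d'_{ij}\lor d_{ij}\lor g_{ij}$.

Now let $i,i'<m$ be distinct, and let $j<m$. We have $\neg d_{ij}\lor\neg d_{i'j}$. Resolving through $d_{mj}$ gives $\neg d_{ij}\lor\neg g_{i'j}$ and $\neg g_{ij}\lor\neg d_{i'j}$. Resolving through $d_{im}$ and $d_{i'm}$ gives $\neg g_{ij}\lor\neg g_{i'j}$. From these four lines we obtain $\neg d'_{ij}\lor\neg d'_{i'j}$.
\end{proof}

\begin{lemma}\label{replay}
Given an ER refutation of $\Aut(K)$, there is a short $K$-proof of the empty line.
\end{lemma}
\begin{proof}
Let $m=|\mathcal L|$.

\case{Building the chain.} We introduce variables $p^k_\ell$ for $\ell\in\mathcal L$ and $0\le k\le 3m+3$, each with the line $\neg p^k_\ell\lor\ell$. For $k=0$, name the literals of $\Lambda$ one at a time. This also gives $\bigvee_\ell p^0_\ell$.

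Suppose level $k$ has been built. Rule 3 gives $\neg p^k_{\neg\ell}\lor A$ for every way of writing a clause of $K$ as $\ell\lor A$. Take these lines together with all the lines $\neg p^k_\ell\lor\ell$. For each $a\in\mathcal L$ in turn, name $a$ by $p^{k+1}_a$ in all of them that contain $a$, and continue with the rewritten lines. Besides $\neg p^{k+1}_a\lor a$, we obtain
\begin{align}
&\neg p^k_\ell\lor p^{k+1}_\ell, \label{up}\\
&\neg p^k_{\neg\ell}\lor\textstyle\bigvee_{a\in A}p^{k+1}_a. \label{cl}
\end{align}
At every level, resolution also gives
\begin{equation}\label{rest}
\textstyle\bigvee_\ell p^k_\ell\qquad\text{and}\qquad \neg p^k_x\lor\neg p^k_{\neg x}\ \text{ for every variable $x$ of $K$}.
\end{equation}

\case{Recording growth.} For $0\le i\le m$ and $\ell\in\mathcal L$, put $k=3i+1$ and $C=\neg p^{k+1}_\ell\lor p^k_\ell$. The lines $C\lor p^{k+2}_\ell$ and $C\lor\neg p^{k-1}_\ell$ are weakenings of instances of \eqref{up}. Naming $C$ by $\neg d_{i\ell}$ in them gives
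\begin{equation}\label{down}
d_{i\ell}\lor\neg p^{k+1}_\ell\lor p^k_\ell,\qquad \neg d_{i\ell}\lor p^{3i+3}_\ell,\qquad \neg d_{i\ell}\lor\neg p^{3i}_\ell.
\end{equation}
For $i<i'$ we have $3i+3\le 3i'$. Hence \eqref{up} and the last two kinds of lines in \eqref{down} give $\neg d_{i\ell}\lor\neg d_{i'\ell}$. By Lemma~\ref{php}, it remains to derive $\Delta_i=\bigvee_\ell d_{i\ell}$ for each $i$.

\case{Forcing growth.} Fix $i$ and let $k=3i+1$. Weaken the first line of \eqref{down} to $\Delta_i\lor\neg p^{k+1}_\ell\lor p^k_\ell$. Resolving these lines with \eqref{up} and \eqref{cl} gives
\[ \Delta_i\lor\neg p^k_\ell\lor p^k_\ell\qquad\text{and}\qquad \Delta_i\lor\neg p^k_{\neg\ell}\lor\textstyle\bigvee_{a\in A}p^k_a. \]
Identify $p_\ell$ with $p^k_\ell$. After weakening \eqref{rest}, we have $\Delta_i\lor E$ for every clause $E$ of $\Aut(K)$. We also have $\Delta_i\lor y\lor\neg y$ for every variable $y$ of $\Aut(K)$.

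We follow the ER refutation, and maintain these two kinds of lines for all its clauses and variables. Resolution and weakening carry over directly. For an extension that defines $z$ as $a\lor b$, weaken the tautologies for $a$ and $b$ to
\[ (a\lor b)\lor(\Delta_i\lor\neg a)\qquad\text{and}\qquad (a\lor b)\lor(\Delta_i\lor\neg b). \]
Naming $a\lor b$ gives $\neg z\lor a\lor b$, $\Delta_i\lor z\lor\neg a$ and $\Delta_i\lor z\lor\neg b$. We weaken the first line by $\Delta_i$, and we resolve the three lines to obtain $\Delta_i\lor z\lor\neg z$. The empty clause of the refutation becomes the line $\Delta_i$.

The refutation is replayed $m+1$ times, with new extension variables each time, so the whole $K$-proof is short.
\end{proof}

\section{Step 5: Returning to three occurrences}\label{sec:layout}
Our derivation uses tautologies, repeated clauses and variables with many occurrences. We now hide these behind auxiliary variables, so that standardisation has no effect until the last step.

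\begin{definition}[Layout]
A \emph{layout} of a multiformula $H$ has a rooted tree for every literal $\ell$ that occurs in $H$. The root is $\ell$ and has one child. The other nodes are new variables with at most two children each. The leaves correspond to the occurrences of $\ell$. The layout is the formula that consists of
\begin{itemize}
\item a \emph{link} $\neg u\lor v$ for each node $u$ with parent $v$, and
\item a \emph{main clause} for each clause of $H$, in which every occurrence is replaced by its leaf.
\end{itemize}
\end{definition}

A layout is 3-occur. Each of its clauses has a \emph{private} literal, meaning one that occurs in no other clause. So no clause contains another, and the layout is standard.

\begin{lemma}\label{layout}
Let $F$ be standard. Given a derivation of a contradictory pair from $F$, there is a short sequence of small safe resolutions that produces the empty clause from $F$.
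\end{lemma}
\begin{proof}
By Lemma~\ref{exact}, we may assume that the derivation is exact. We may also assume that every move (R) resolves a $(p,q)$ variable with $p,q\le2$, and that every move (N) has either $|C|=1$, or $|C|=2$ and $r\le2$. The following replacements achieve this at polynomial cost.
\begin{itemize}
\item To name $C'\lor c$ with $|C'|\ge2$, name $C'$ by $z'$, name $z'\lor c$, and resolve $z'$.
\item To name $C$ with $|C|=2$ in $r\ge3$ clauses, name it by $z'$ in the first $r-1$ of them. Then name it in $\neg z'\lor C$ and the last clause, and resolve $z'$.
\item To resolve a $(p,q)$ variable $x$ with $p\ge3$, name the literal $x$ by $z$ in $p-1$ clauses. Then resolve the $(2,q)$ variable $x$ and the $(p-1,q)$ variable $z$. Treat $q\ge3$ symmetrically. This takes $O(pq)$ moves in all.
\end{itemize}

\case{Creating a layout.} Name every occurrence in $F$ separately. Then, while a root $\ell$ lies in two links, name $\ell$ in those two links. Each of these namings is a small safe resolution, and the result is a layout of $F$.

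\case{Reshaping a tree.} Naming $v$ in the link $\neg u\lor v$ subdivides an edge, and resolving the new node undoes this. Suppose next that $v$ has two children and that one of them, $u$, also has two children. Resolving $u$ and naming $v$ in two of its three links is a single small safe resolution, which rotates the tree. All clauses keep a private literal, so standardisation does nothing.

Any two binary trees on the same $k$ leaves are connected by $O(k^2)$ such rotations: make the tree a caterpillar and exchange neighbouring leaves. Hence we can give the trees any shape. We now simulate each move on layouts.

\case{Case 1:} (M). Make the two leaves the children of one node $v$, and resolve both. Their main clause now contains $v$ in their place, and $v$ is a leaf.

\case{Case 2:} (N) with $C=\ell$. Reshape the tree of $\ell$ so that the chosen occurrences are exactly the leaves of the subtree of a non-root node $w$. Let $v$ be the parent of $w$. Subdivide the edge between them three times, and call the new nodes $z$, $\neg e$ and $f$. The four clauses are
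\[ \neg w\lor z,\qquad \neg e\lor\neg z,\qquad e\lor f,\qquad \neg f\lor v. \]
This is a layout of the new multiformula. It has new roots $z$ and $\neg z$, and $e\lor f$ is the main clause for $\neg z\lor\ell$.

\case{Case 3:} (N) with $|C|=2$ and $r\le2$. Suppose first that $r=2$. For each of the two occurrences in $C$, make its two leaves siblings. Then resolve the two pairs of leaves, one pair per step. The two main clauses now share the two parents. Each still has a private leaf from $A_1$ or $A_2$, so standardisation does nothing.

Name the two shared nodes by $z$. If $r=1$, name the two leaves of $C$ directly. Finally, build trees for $z$ and $\neg z$ as when creating a layout.

\case{Case 4:} (R) on a $(p,q)$ variable $x$ with $p,q\le2$. Let the main clauses concerned be $a_i\lor A_i$ and $b_j\lor B_j$, where the $a_i$ and $b_j$ are the leaves of $x$ and $\neg x$. Reshape the two trees so that each has at most one node besides its root and leaves. Resolve $x$, and then resolve those nodes in one step. This leaves the clauses $\neg a_i\lor\neg b_j$. Now resolve the $a_i$ and the $b_j$, one per step.

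During these last steps, the resolvents have the form $X_i\lor Y_j$, where $X_i$ is $\neg a_i$ or $A_i$, and $Y_j$ is $\neg b_j$ or $B_j$. These subclauses are nonempty and have disjoint sets of variables, and their literals occur in no other clauses. All other clauses have private literals. So the formula stays standard and 3-occur. Naming each occurrence in the clauses $A_i\lor B_j$ restores a layout.

\case{Finishing.} We reach a layout of a multiformula that contains $u\lor u$ and $\neg u\lor\neg u$. Make the two leaves of $u\lor u$ siblings and resolve them. This produces a unit clause. Unit propagation climbs the tree and makes $u$ true. It then descends the tree of $\neg u$ and falsifies the main clause of $\neg u\lor\neg u$. Both standardisation rules preserve refutability by unit propagation, so standardisation produces the empty clause.
\end{proof}

\section{Final Results}\label{sec:final}

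\begin{lemma}\label{converse}
Let $F$ be standard. Given a refutation of $F$ by resolution and variable addition, we can find in polynomial time a nonempty $F'\subseteq F$ and an ER refutation of $\Aut(F')$.
\end{lemma}
\begin{proof}
Mark the empty clause and go backwards through the refutation. For a marked resolvent, mark both parents. For a variable addition, let $I$ and $J$ be the index sets of the marked clauses $z\lor A_i$ and $\neg z\lor B_j$, and mark the premises $A_i\lor B_j$ with $i\in I$ and $j\in J$. Let $F'$ consist of the marked clauses of $F$.

Take an autarky of $F'$, and extend it to the new variables in order. If $I$ and $J$ are both nonempty, use Lemma~\ref{local}(b). If only one of them is nonempty, assign $z$ so as to satisfy its marked clauses. If both are empty, leave $z$ unassigned. By Lemma~\ref{local} and induction, no marked clause is bad.

We now show by backward induction that no marked clause is touched. This holds for the empty clause. If a marked resolvent is untouched, then by Lemma~\ref{local}(a) so are its parents. If $z\lor A_i$ and $\neg z\lor B_j$ are untouched, then so is $A_i\lor B_j$. Hence the autarky touches no clause of $F'$ and is empty. This argument consists of polynomially many definitions and applications of Lemma~\ref{local}, so it gives a short ER refutation of $\Aut(F')$.

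Finally, apply the argument to the empty autarky. The case in which exactly one of $I$ and $J$ is nonempty would produce a touched marked clause, so it never arises. Thus every marked clause outside $F$ has a marked premise, and $F'$ is nonempty.
\end{proof}

\begin{theorem}\label{main}
For every unsatisfiable standard formula $F$, each of $\safe(F)$, $\add(F)$ and $\lean(F)$ is bounded by a fixed polynomial in $\|F\|$ and any one of the others. The corresponding proofs can be translated into each other in polynomial time.
\end{theorem}
\begin{proof}
A small safe resolution consists of resolutions, deletions and at most one variable addition. This bounds $\add(F)$ in terms of $\safe(F)$. Lemma~\ref{converse} bounds $\lean(F)$ in terms of $\add(F)$. Given a refutation of $\Aut(F')$ for a nonempty $F'\subseteq F$, Lemmas~\ref{copy}, \ref{spare}, \ref{simulate} and \ref{replay} give a short derivation of a contradictory pair from $F$. Lemma~\ref{layout} then bounds $\safe(F)$ in terms of $\lean(F)$.
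\end{proof}

For a formula $F$ on $x_1,\dots,x_n$, let $F^\oplus$ consist of $F$ and the four clauses of each equation $y_i=y_{i-1}\oplus x_i$ for $1\le i\le n$, where $y_0,\dots,y_n$ are new. Every assignment to the $x_i$ extends to a solution of these equations. If $F$ is standard, then so is $F^\oplus$.

\begin{corollary}\label{er}
Let $F$ be an unsatisfiable standard formula.
\begin{enumerate}
\item[(a)] $\er(F)\le\poly(\safe(F),\|F\|)$.
\item[(b)] If $F$ is minimally unsatisfiable, then $\safe(F)\le\poly(\er(F),\|F\|)$.
\item[(c)] An ER refutation of $F$ can be translated in polynomial time into a refutation of $F^\oplus$ by small safe resolutions.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Substitute $\ell$ for $p_\ell$ in a refutation of $\Aut(F')$. The clauses of $\Aut(F')$ become tautologies or clauses of $F'$.

(b) For each clause $C$, fix an assignment $\alpha_C$ that satisfies $F\setminus\{C\}$. Suppose an autarky touches $C$, and complete it with the values of $\alpha_C$. The touched clauses are satisfied by the autarky, and the untouched ones by $\alpha_C$. The completed assignment is definable from the $p_\ell$. Substituting it into a refutation of $F$ proves that $C$ is untouched. Doing this for every $C$ refutes $\Aut(F)$, and Theorem~\ref{main} applies.

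(c) An autarky that assigns one variable of an equation must satisfy all four of its clauses, so it assigns all three variables. Going along the chain, ER proves that a nonempty autarky of $F^\oplus$ is total and hence satisfies $F$. The refutation of $F$ then refutes $\Aut(F^\oplus)$.
\end{proof}

Part (b) bounds only the length of the refutation, since its proof needs the assignments $\alpha_C$.

Uezato and Sonoda \cite[Theorem A]{us} proved that every unsatisfiable CNF formula of length $L$ has a bounded-depth threshold Frege refutation of size $2^{O(L/\log\log L)}$. Frege systems, and hence ER, simulate such refutations polynomially.

\begin{corollary}\label{subexp}
Every unsatisfiable standard 3-occur formula $F$ on $n$ variables has $\safe(F)\le 2^{O(n/\log\log n)}$. Moreover, $\safe(F)\le\poly(\|F\|)$ holds for all unsatisfiable standard formulas if and only if every unsatisfiable formula has an ER refutation of polynomial size.
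\end{corollary}
\begin{proof}
Let $F'$ be a minimally unsatisfiable subformula of $F$. The proof of Corollary~\ref{er}(b) gives $\lean(F)\le\poly(\er(F'),\|F\|)$. With Theorem~\ref{main} this proves the ``if'' direction. It also proves the first claim, since then $\|F'\|\le3n$. The ``only if'' direction follows from Corollary~\ref{er}(a), as resolution simulates standardisation.
\end{proof}

A \emph{branch-and-reduce refutation} of $F$ is a tree of formulas with root $F$ in which every leaf contains the empty clause. An inner node $G$ either has the two children $G[x]$ and $G[\neg x]$, or has one child obtained by resolving a variable, naming a subclause or deleting clauses. This covers safe resolutions of any size, as well as the removal of pure literals and autarkies.

\begin{corollary}\label{branch}
A branch-and-reduce refutation of a standard formula can be translated in polynomial time into a refutation by small safe resolutions alone.
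\end{corollary}
\begin{proof}
By Theorem~\ref{main}, it suffices to find a refutation by resolution and variable addition. Going down the tree, we derive for each clause $C$ at a node some clause $C\lor R$, where $R$ consists of literals made false by the branchings above that node. Resolvents inherit this form. For a naming, the extra literals go into the parts $A_i$. At each leaf we obtain a clause that is falsified by the branchings above it. Resolving these clauses up the tree gives the empty clause.
\end{proof}

We end with two limits on these results.

\begin{proposition}\label{single}
If only single literals may be named, resolution polynomially simulates small safe resolutions. In that case, some unsatisfiable 3-occur formulas on $n$ variables need $2^{\Omega(n)}$ steps.
\end{proposition}
\begin{proof}
Replace each name, recursively, by the literal it names. A clause $\neg z\lor\ell$ becomes a tautology, and $z\lor A$ has the same image as $\ell\lor A$. We obtain a resolution refutation with tautologies and weakenings, and both can be removed at no cost.

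Urquhart \cite{urq} constructed formulas of length $O(N)$ that need resolution refutations of size $2^{\Omega(N)}$. Standardising them and naming single literals makes them 3-occur with $O(N)$ variables. The simulation applies to these namings too, so the lower bound carries over.
\end{proof}

\begin{proposition}\label{fdp}
Suppose $\safe(F)\le\poly(\er(F),\|F\|)$ for all unsatisfiable standard $F$. Then, whenever $F_1$ and $F_2$ have disjoint variables and $F_1\land F_2$ is unsatisfiable, one of them has an ER refutation of size $\poly(\er(F_1\land F_2),\|F_1\land F_2\|)$.
\end{proposition}
\begin{proof}
We may assume that both formulas are standard. Theorem~\ref{main} gives a nonempty $F'\subseteq F_1\land F_2$ and a refutation of $\Aut(F')$ of polynomial size. Say $F'$ meets $F_1$. Substitute $0$ for $p_\ell$ if $\ell$ belongs to $F_2$, and $\ell$ otherwise. This refutes $F_1$.
\end{proof}

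The conclusion is the feasible disjunction property \cite{pudlak}, which is not known to hold for ER.

\section{Conclusion}
Variable elimination and the naming of subclauses, applied locally and without branching, refute a standard formula in polynomially many steps exactly when extended resolution has a polynomial-size proof that some nonempty part of it is lean. On minimally unsatisfiable formulas they therefore have the full power of extended resolution.

Our construction lets the formula grow and names subclauses in single clauses. We do not know whether the theorem survives if every named subclause must occur twice, or if every variable addition must reduce the number of clauses, as it does in solvers. Satisfiable formulas raise a separate question: can each of them be reduced to the empty formula by polynomially many small safe resolutions?

\end{document}
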